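# Guaranteed precision and minimal sample sizes for capture–recapture subsampling in convex M-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample size rules for subsampling big data rest on normal approximations and call for order $d^{-2}$ records to reach precision $d$. We ask how many records must be retained, in one pass through $N$ records, if the precision is to be guaranteed for every data set and every convex loss. First, we construct a capture–recapture scheme with such a guarantee. It uses the scores at a few points as auxiliary information, and convexity turns these scores into bounds for all records that are not retained. Second, we determine the minimal sample size among guaranteed schemes that screen records by their scores at a bounded number of points. With one recapture, it is of order $d^{-1}$ for losses such as the quantile loss and $d^{-2/3}$ for smooth losses. With $T$ recaptures and $d=N^{-1/2}$, the orders are $N^{1/2^T}$ and $N^{1/(2^{T+1}-1)}$. Third, we show that order $\log\log N$ recaptures are necessary and sufficient to guarantee any fixed fraction of the full-data standard error with an arbitrarily slowly growing sample. Schemes that evaluate scores at only one point cannot improve on $d^{-2}$.

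*Keywords*: Auxiliary information; Big data; Capture–recapture sampling; M-estimation; Sample size formula.

## 1 Introduction

Subsampling replaces an M-estimator computed from big data by one computed from a few records. The usual design has two steps. A pilot sample gives a rough estimate, and the scores at that estimate determine the probabilities of a second sample (Wang, Zhu and Ma, 2018; Yu et al., 2022). A user of such a design needs to know how many records to take, and whether the answer is then as accurate as promised.

Fan, Liu, Liu and Qin (2022) raised this question for general convex losses. They viewed the two steps as a capture and a recapture, used full-data moments through empirical likelihood weighting, and proposed sample sizes for a prescribed error $d$ at confidence level $1-a$. Their formulas come from a normal limit whose variance is estimated from the pilot. The resulting sizes are of order $d^{-2}$, so precision comparable to the full-data standard error requires a fixed fraction of the data. They also suggested using more than two captures.

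Later work has improved efficiency. Su, Wang and Wang (2023) showed that well-chosen moments accelerate the convergence of subsampled maximum likelihood estimators and can recover full-data efficiency. Wang, Wang and Hu (2026) studied stratification, and Kluger and Bates (2026) studied sampling in several waves. Inference in this literature is asymptotic. The obstacle to a finite-sample guarantee is the one identified by Bahadur and Savage (1956): a few unsampled records can move the target arbitrarily far. The known remedies that we are aware of exploit a particular loss, or read the data again. Examples are the remainder bounds of Bardenet, Doucet and Holmes (2017) and the sign check of Portnoy and Koenker (1997).

We show that convexity alone is enough, and we determine what the guarantee costs. There are three contributions.

1. We give a one-pass scheme that either abstains or returns an estimate. For every data set and every convex loss, the probability that it returns an estimate farther than $d$ from the full-data estimator is at most $a$.

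2. For each number $T$ of recaptures, we find the order of the smallest sample with which a guaranteed scheme returns an estimate on regular data. The lower bounds cover all schemes that screen records by their scores at boundedly many points per recapture. Our scheme attains them.

3. We show that $\Theta(\log\log N)$ recaptures are necessary and sufficient when the sample is to grow arbitrarily slowly.

**Table 1.** Order of the minimal sample size for guaranteed precision, with $a$ fixed.

| Recaptures | Precision | Nonsmooth loss, smooth risk | Smooth loss |
|---|---|---|---|
| $1$ | $d$ | $d^{-1}$ | $d^{-2/3}$ |
| $1$ | $N^{-1/2}$ | $N^{1/2}$ | $N^{1/3}$ |
| $2$ | $N^{-1/2}$ | $N^{1/4}$ | $N^{1/7}$ |
| $T$ | $N^{-1/2}$ | $N^{1/2^T}$ | $N^{1/(2^{T+1}-1)}$ |

Several ingredients have precedents. Subtracting the score at a reference point is the device of Johnson and Zhang (2013), used in a single pass by Frostig et al. (2015). Polynomial summaries appear in Huggins, Adams and Broderick (2017). Sampling in proportion to a known bound is standard in auditing (Shekhar et al., 2023), and our exponential inequality is of the type used by Fan, Grama and Liu (2015) and Waudby-Smith and Ramdas (2024). Square-root recursions for stage sizes occur in batched bandits (Perchet et al., 2016), and related trade-offs occur in streaming selection (Munro and Paterson, 1980; Guha and McGregor, 2009). That validity over a large class can limit performance at easy instances is a theme of Low (1997).

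Section 2 presents the scheme and its guarantee. Section 3 analyzes the sampling plan, and Section 4 determines the minimal sample sizes. Section 5 discusses the scope of the results. The proofs follow in the supplementary material.

## 2 Estimation with guaranteed precision

### 2.1 Setup

Let $\ell_i(\theta)=\ell(Z_i,\theta)$, $i=1,\dots,N$, be finite convex functions on $\mathbb R^q$, and put $f=\sum_i\ell_i$. The target is a minimizer $\hat\theta_N$ of $f$, chosen in advance if there are several. The *score* $g_i(\theta)$ is a fixed subgradient of $\ell_i$ at $\theta$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_j$ for the coordinate vectors.

A *scheme with $T$ recaptures and $k$ anchors* has fixed cut points $M_0<M_1<\dots<M_T=N$ and operates as follows.

- The first capture retains records $1,\dots,M_0$.
- In recapture $t$, the scheme uses what it has seen to choose at most $k$ points, called *anchors*. It then observes the scores at these anchors of the records in block $t$, namely $M_{t-1}+1,\dots,M_t$.
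- At any time it may *retain* a record that has been scanned. This reveals the whole function $\ell_i$.
- At the end it returns an estimate $\hat\theta$ or abstains.

The sample size is the number of retained records, including the first capture. Two-step designs based on the scores at a pilot estimate have $T=k=1$.

A scheme is *$(d,a)$-guaranteed* if, for every list of finite convex functions $\ell_1,\dots,\ell_N$,

$$
P\big(\text{an estimate is returned and }\|\hat\theta-\hat\theta_N\|>d\big)\le a. \tag{1}
$$

The probability refers only to the scheme's own randomization. If $f$ has no minimizer, every returned estimate counts as an error. Computing $\hat\theta_N$ after an abstention turns (1) into the unconditional statement $P(\|\hat\theta-\hat\theta_N\|\le d)\ge1-a$. This is requirement (R2) of Fan et al. (2022), with the full-data estimator as target.

### 2.2 Auxiliary scores and the recapture sample

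Fix a degree $s\ge0$ and radii $\rho_1,\dots,\rho_T>0$. Given a centre $\tilde\theta_t$, the anchors of block $t$ are the points $\tilde\theta_t\pm\rho_t\mathbf e_j$ together with the nodes

$$
\tilde\theta_t+\rho_t\alpha/s,\qquad \alpha\in\{0,1,\dots\}^q,\quad \|\alpha\|_1\le s.
$$

For $s=0$ the only node is $\tilde\theta_t$. There are $2q+1$ anchors when $s\le1$. Values at the nodes determine a unique interpolating polynomial of total degree at most $s$. Let $\Lambda$ be the maximum, over $\|\theta-\tilde\theta_t\|_1\le\rho_t$, of the sum of the absolute values of the Lagrange basis polynomials. It depends only on $(q,s)$. Put

$$
\kappa=3+\Lambda,\qquad B_t=\{\theta:\|\theta-\tilde\theta_t\|_1\le\rho_t/2\},\qquad B=\bigcap_{t=1}^TB_t .
$$

The first centre $\tilde\theta_1$ minimizes the loss of the first capture, and is arbitrary if no minimizer exists. Let $\bar Q_t$ be the degree-$s$ interpolant of the average score in block $t$. The next centre $\tilde\theta_{t+1}$ minimizes $\|\bar Q_t\|_\infty$ over $B_t$.

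Choose $s_0\in\{0,s\}$. For a record $i$ in block $t$, let $Q_i$ be the interpolant of $g_i$ if $s_0=s$, and the constant $g_i(\tilde\theta_t)$ if $s_0=0$. Define

$$
\omega_i=\max_{x\text{ an anchor of block }t}\|g_i(x)-g_i(\tilde\theta_t)\|_\infty .
$$

**Lemma 1.** *For every $\theta\in B_t$ and $v_i\in\partial\ell_i(\theta)$, we have $\|v_i-Q_i(\theta)\|_\infty\le\kappa\omega_i$.*

Thus the anchor scores bound the residual of every record throughout $B_t$, however irregular the record is. Given a nominal size $n$, we draw a Poisson sample $S$ from the records $i>M_0$ with probabilities

$$
\varphi_i=\min\Big\{1,\ \frac{n\omega_i}{\sum_j\omega_j}\Big\},\qquad\text{and put}\quad b=\frac{\kappa}{n}\sum_j\omega_j . \tag{2}
$$

If all $\omega_j$ vanish, $S$ is empty. The expected size of $S$ is at most $n$, and $\kappa\omega_i=b\varphi_i$ whenever $\varphi_i<1$.

### 2.3 Estimation and verification

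For $\theta\in B$ and a choice of subgradients $v_i\in\partial\ell_i(\theta)$, write $r_i=v_i-Q_i(\theta)$. Let $L=\log(2q/a)$ and fix $u\in(0,1/2]$. The estimated total score and its tolerance are

$$
\hat G(\theta)=\sum_{i\le M_0}v_i+\sum_{i>M_0}Q_i(\theta)+\sum_{i\in S}\frac{r_i}{\varphi_i},
\qquad
\tau(\theta)=u\sum_{i\in S,\ \varphi_i<1}\frac{\|r_i\|_\infty}{\varphi_i}+\frac{bL}{u}. \tag{3}
$$

Both are computed from the retained records, the block totals of the anchor scores, and $\sum_j\omega_j$. Let $\hat\theta$ minimize $\|\hat G\|_\infty$ over $\theta\in B$ and over the choice of subgradients. The scheme returns $\hat\theta$ if the following two conditions hold. Otherwise, or if $B$ is empty, it abstains.

**(C1)** The closed ball of radius $d$ about $\hat\theta$ lies in the interior of $B$.

**(C2)** For every $\theta\in B$ with $\|\theta-\hat\theta\|>d$ and every choice of subgradients,
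$$\hat G(\theta)^\top(\theta-\hat\theta)>\tau(\theta)\|\theta-\hat\theta\|_1 .$$

**Theorem 1.** *For all choices of cut points, radii, $s$, $s_0$, $n$ and $u$, the scheme is $(d,a)$-guaranteed.*

No assumption is made on the order or distribution of the records, or on moments, smoothness or curvature. Poor tuning can cause abstention, but it cannot invalidate (1).

## 3 The capture–recapture sampling plan

### 3.1 Plans that return an estimate

To study efficiency, let the $Z_i$ be independent copies of $Z$, with $q$ and $s$ fixed and $N\to\infty$. The first assumption is the condition of Hjort and Pollard (1993), which is also the basis of Fan et al. (2022).

**Assumption 1.** We have $\ell(z,\theta_0+x)=\ell(z,\theta_0)+\dot\ell(z)^\top x+\xi(z,x)$, where $\dot\ell(z)$ is a subgradient at $\theta_0$ and $\dot\ell(Z)$ has mean zero and finite second moment. As $x\to0$,
$$E\xi(Z,x)=\tfrac12x^\top Vx+o(\|x\|^2),\qquad E\xi^2(Z,x)=o(\|x\|^2),$$
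with $V$ positive definite.

**Assumption 2 (smooth risk).** The function $R(\theta)=E\{\ell(Z,\theta)-\ell(Z,\theta_0)\}$ is of class $C^{s+2}$ near $\theta_0$.

**Assumption 3 (smooth loss).** On a fixed neighbourhood of $\theta_0$, each $\ell(z,\cdot)$ is of class $C^{s+2}$. Its partial derivatives of orders $2,\dots,s+2$ are bounded there by $H(z)$, with $EH(Z)<\infty$.

Assumption 3 implies Assumption 2. It holds for least squares, logistic and Poisson regression with bounded covariates. Assumption 2 also covers quantile regression with bounded covariates and a conditional density having enough bounded derivatives.

The plan and $(d,a)$ may depend on $N$. Call the plan *admissible* if $M_t\ge2M_{t-1}$ for all $t$ and

$$
\max_t\rho_t\to0,\qquad
\sum_{t=1}^T\frac1{M_{t-1}\rho_t^2}\to0,\qquad
\max_{t<T}\frac{\rho_t^{s+1}}{\rho_{t+1}}\to0,\qquad
\frac d{\min_t\rho_t}\to0. \tag{4}
$$

The quantity that governs the sample size is $\Gamma=\sum_tM_t\rho_t$.

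**Theorem 2.** *Let the plan be admissible and let Assumption 1 hold. If $T>1$, let Assumption 2 hold as well. The scheme returns an estimate with probability tending to one in each of the following cases.*

*(a) $s_0=0$, $u=\sqrt{L/n}\le1/2$, $\liminf\sqrt N d>0$, and $\Gamma\sqrt{L/n}=o(Nd)$.*

*(b) Assumption 3 holds, $s_0=s$, $u=1/2$, and $\Gamma L/n+\sum_tM_t\rho_t^{s+1}=o(Nd)$.*

In case (a), the recapture estimates the residual scores, and the error decreases as $n^{-1/2}$. In case (b), the residuals are negligible. The recapture then serves to exclude hidden irregular records, and the tolerance decreases as $n^{-1}$.

### 3.2 Practical considerations

Sampling according to (2) needs only one pass. Give record $i$ an independent uniform number $U_i$, and keep it in a buffer while $U_i\le n\omega_i/\sum_j\omega_j$, where the sum runs over the records scanned so far. This threshold only decreases. The buffer has expected size at most $n$ at all times, and it equals $S$ at the end.

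When $s_0=0$, the values of $\hat G$ are the subgradients of the convex function

$$
\hat f(\theta)=\sum_{i\le M_0}\ell_i(\theta)+\sum_{i>M_0}Q_i^\top\theta+\sum_{i\in S}\frac{\ell_i(\theta)-Q_i^\top\theta}{\varphi_i}. \tag{5}
$$

Moreover, $\tau\le\bar\tau:=ub|S|+bL/u$. By convexity, (C2) holds if the set $\{\hat f\le\hat f(\hat\theta)+\sqrt q\,d\,\bar\tau\}$ lies in the open ball of radius $d$ about $\hat\theta$. A bounding box for this set is obtained from $2q$ convex programs on the retained records.

## 4 Sample size determination

Throughout this section,

$$
d\to0,\qquad \liminf\sqrt N\,d>0,\qquad 1/N\le a\le0.1. \tag{6}
$$

### 4.1 A limit for all guaranteed schemes

Let $Z_i\sim\mathcal N(\mu,I_q)$, with $\mu$ unknown. We consider two test problems, indexed by an exponent $\gamma$:

- $\gamma=1/2$: the median problem, $\ell(z,\theta)=\|\theta-z\|_1$;
- $\gamma=1$: the mean problem, $\ell(z,\theta)=\|\theta-z\|^2/2$.

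Both satisfy Assumptions 1 and 2 for every $s$, and the second satisfies Assumption 3. A scheme *solves the problem with $n$ records* if, for every $\mu$, with probability at least $0.9$ it returns an estimate and retains at most $n$ records.

**Theorem 3.** *There are constants $\epsilon,C>0$, depending only on $(q,k)$, such that the following hold for large $N$. Suppose that a $(d,a)$-guaranteed scheme with $k$ anchors solves problem $\gamma$ with $n$ records.*

*(a) For every $t$ with $M_{t-1}\le\epsilon N$,*
$$
M_t-M_{t-1}\le C\sqrt{M_{t-1}+1}\,\big\{Nd(1+n/L)^\gamma+n\big\}. \tag{7}
$$

*(b) If $k=1$ and $\gamma=1$, then $n\ge\min(N,d^{-2})/C$, whatever the value of $T$.*

The scheme is allowed unlimited computation and may store every score that it observes. For the median problem, the proof uses (1) only for the absolute loss with arbitrary data. In the mean problem, the average score at any one point already determines $\hat\theta_N$. The entire cost there is that of verifying the answer.

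### 4.2 The minimal sample size

Inequality (7) suggests the recursion

$$
A=Nd(n_T/L)^\gamma,\qquad M_0^*=n_T,\qquad M_t^*=A\sqrt{M_{t-1}^*}. \tag{8}
$$

Define $n_T$ by $M_T^*=N$. With $\beta=2^{-T}$, this equation reads $A^{2-2\beta}n_T^\beta=N$, and hence

$$
n_T=
\begin{cases}
N^{2\beta-1}(L/d^2)^{1-\beta}, & \gamma=1/2,\\[3pt]
\big\{N^{2\beta-1}(L/d)^{2-2\beta}\big\}^{1/(2-\beta)}, & \gamma=1.
\end{cases} \tag{9}
$$

**Theorem 4.** *Fix $T\ge1$ and $\gamma\in\{1/2,1\}$, and suppose that $n_T\ge N^c$ for some $c>0$.*

*(a) Fix $s$ with $s+1>1/c$. Let Assumptions 1 and 2 hold, and also Assumption 3 if $\gamma=1$. For every sequence $m_N$ with $m_N/n_T\to\infty$, some plan in Section 2 with $T$ recaptures returns an estimate and retains at most $m_N$ records with probability tending to one. If $T=1$ and $\gamma=1/2$, Assumption 1 and $2q+1$ anchors suffice.*

*(b) For every fixed $k$ there is $\delta>0$ such that, for large $N$, no $(d,a)$-guaranteed scheme with $T$ recaptures and $k$ anchors solves problem $\gamma$ with $\delta n_T$ records.*

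The plans in (a) do not use the distribution of $Z$, and they are translation equivariant. Hence (9) gives the minimal order in the two test problems, including the dependence on the confidence level. For one recapture, the two orders are $\sqrt L/d$ and $(L/d)^{2/3}$.

### 4.3 Many recaptures

**Theorem 5.** *Fix $\eta>0$ and $a\le0.1$, and let $d=\eta N^{-1/2}$.*

*(a) Let Assumptions 1 and 2 hold with $s=1$. For every $m_N\to\infty$, there is a $(d,a)$-guaranteed scheme with $2q+1$ anchors and $T=O(\log\log N)$ that returns an estimate and retains at most $m_N$ records with probability tending to one.*

*(b) A $(d,a)$-guaranteed scheme with fixed $k$ that solves either test problem with $\log N$ records has $T\ge\{1-o(1)\}\log_2\log N$.*

## 5 Discussion

Auxiliary moments are usually introduced to reduce variance. Scores evaluated around a pilot estimate also bound the influence of every unsampled record. This makes guaranteed precision possible, with samples of much smaller order than $d^{-2}$.

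The guarantee concerns $\hat\theta_N$. For the population parameter, the obstruction of Bahadur and Savage (1956) remains. Theorem 1 holds in every dimension, but the sample size results treat $q$ as fixed. They count retained records, while each scanned record costs $k$ score evaluations, and $k$ grows with the interpolation degree.

The lower bounds apply to the schemes of Section 2.1. They do not cover a second pass, or screening rules that use analytic knowledge of a particular loss. The best constants and the dependence on $q$ remain open, and we have not studied numerical performance.

## Supplementary material: proofs

The letters $C$ and $c'$ denote positive constants that may change between lines. We use three published facts.

- **(F1)** If random convex functions on $\mathbb R^q$ converge pointwise in probability to a finite deterministic function, they converge uniformly on compact sets in probability (Pollard, 1991).
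- **(F2)** Under Assumption 1, the sum of $m$ losses has a minimizer with probability tending to one, and its minimizers equal $\theta_0+O_p(m^{-1/2})$ (Hjort and Pollard, 1993).
- **(F3)** A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980).

### S.1 Proof of Lemma 1

Put $y=v_i-g_i(\tilde\theta_t)$. Choose $j$ with $|y_j|=\|y\|_\infty$, and let $x=\tilde\theta_t+\rho_t\,\mathrm{sign}(y_j)\mathbf e_j$. Monotonicity of subgradients gives $\{g_i(x)-v_i\}^\top(x-\theta)\ge0$. Since $\|\theta-\tilde\theta_t\|_1\le\rho_t/2$,

$$
\tfrac12\rho_t\|y\|_\infty\le y^\top(x-\theta)\le\{g_i(x)-g_i(\tilde\theta_t)\}^\top(x-\theta)\le\tfrac32\rho_t\omega_i .
$$

Thus $\|y\|_\infty\le3\omega_i$. Interpolation reproduces constants, so $\|Q_i(\theta)-g_i(\tilde\theta_t)\|_\infty\le\Lambda\omega_i$. Adding the two bounds proves the lemma. ∎

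### S.2 Proof of Theorem 1

Fix the losses. The centres, the set $B$ and the probabilities $\varphi_i$ do not depend on the draw of $S$. We may assume that $B$ is nonempty.

Let $\theta_B$ minimize $f$ over $B$. If $\hat\theta_N$ exists, choose the constrained minimizer nearest to it. There are nonrandom $v_i\in\partial\ell_i(\theta_B)$ such that $G=\sum_iv_i$ satisfies

$$
G^\top(\theta_B-\theta)\le0\qquad(\theta\in B). \tag{10}
$$

We claim that, for these subgradients,

$$
P\{\|\hat G(\theta_B)-G\|_\infty\le\tau(\theta_B)\}\ge1-a. \tag{11}
$$

Records with $\varphi_i=1$ contribute no error. Records with $\varphi_i=0$ have $r_i=0$ by Lemma 1. We therefore sum only over $0<\varphi_i<1$, and we may assume that $b>0$.

Fix a coordinate and a sign, and let $x_i$ be the corresponding signed coordinate of $r_i$. Put $D_i=I(i\in S)$ and $y_i=ux_i/(b\varphi_i)$. Lemma 1 and (2) give $|y_i|\le u\le1/2$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$,

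$$
E\exp(-D_iy_i-uD_i|y_i|)\le E(1-D_iy_i)=1-ux_i/b\le e^{-ux_i/b}.
$$

By independence and Markov's inequality, with probability at least $1-e^{-L}$,

$$
\sum_ix_i-\sum_i\frac{D_ix_i}{\varphi_i}\le u\sum_i\frac{D_i|x_i|}{\varphi_i}+\frac{bL}u .
$$

A union bound over the $2q$ choices proves (11).

Suppose that the event in (11) holds and an estimate is returned. Applying (10) with $\theta=\hat\theta$ gives

$$
\hat G(\theta_B)^\top(\theta_B-\hat\theta)\le\tau(\theta_B)\|\theta_B-\hat\theta\|_1 .
$$

Condition (C2) now forces $\|\theta_B-\hat\theta\|\le d$. By (C1), $\theta_B$ is interior to $B$, so it is a global minimizer of $f$. If it differed from $\hat\theta_N$, a short step towards $\hat\theta_N$ would give a nearer constrained minimizer. Hence $\theta_B=\hat\theta_N$. ∎

### S.3 Proof of Theorem 2

**Step 1: a bound on nearby scores.** The function $\xi(z,\cdot)$ is convex and nonnegative. Let $y$ be a subgradient of it at $x$, where $\|x\|_1\le2\rho$. Moving from $x$ by $\rho$ along the largest coordinate of $y$, and bounding $\xi$ by its values at the vertices of the $\ell_1$ ball of radius $3\rho$, gives

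$$
\|y\|_\infty\le\rho^{-1}\sum_{j,\pm}\xi(z,\pm3\rho\,\mathbf e_j). \tag{12}
$$

By Assumption 1, the right side has expectation at most $C\rho$ for small $\rho$. Taking $\rho$ fixed and small also shows that the scores have uniformly bounded second moments near $\theta_0$.

**Step 2: the centres.** Let $\mathcal E$ be the event that $\|\tilde\theta_t-\theta_0\|_1\le\rho_t/4$ for all $t$. For $t=1$, this bound holds with probability tending to one by (F2) and (4).

Suppose that it holds for some $t<T$. Let $\zeta_t$ be the largest sup-norm difference, over the nodes, between the average score of block $t$ and $\nabla R$. The nodes depend only on earlier blocks, and block $t$ has at least $M_t/2$ records. Conditionally on the earlier blocks, therefore, $E\zeta_t^2\le C/M_t$. Taylor's theorem and Assumption 2 give

$$
\sup_{B_t}\|\bar Q_t-\nabla R\|_\infty\le C(\zeta_t+\rho_t^{s+1}).
$$

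We have $\theta_0\in B_t$ and $\nabla R(\theta_0)=0$. Near $\theta_0$ we also have $\|\nabla R(\theta)\|\ge c'\|\theta-\theta_0\|$. The definition of the next centre then yields

$$
\|\tilde\theta_{t+1}-\theta_0\|_1\le C(\zeta_t+\rho_t^{s+1}).
$$

By (4) and Chebyshev's inequality, this exceeds $\rho_{t+1}/4$ with conditional probability at most $C/(M_t\rho_{t+1}^2)$. Summing over $t$ gives $P(\mathcal E)\to1$.

On $\mathcal E$, the set $B$ contains the $\ell_1$ ball of radius $\min_t\rho_t/4$ about $\theta_0$. By (4), both $d$ and $N^{-1/2}$ are of smaller order than this radius. All anchors of block $t$ lie within $\ell_1$ distance $2\rho_t$ of $\theta_0$. Thus (12) and Markov's inequality give

$$
\sum_i\omega_i=O_p(\Gamma),\qquad b=O_p(\Gamma/n). \tag{13}
$$

**Step 3: case (a).** For fixed $x$, the variable $(Nd^2)^{-1}\sum_i\xi(Z_i,dx)$ has mean tending to $x^\top Vx/2$ and variance $o\{1/(Nd^2)\}=o(1)$. By (F1), it converges locally uniformly in probability. Put

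$$
\theta^*=\theta_0-V^{-1}N^{-1}\sum_i\dot\ell(Z_i)=\theta_0+O_p(d).
$$

Completing the square gives

$$
\frac{f(\theta^*+dx)-f(\theta^*)}{Nd^2}=\tfrac12x^\top Vx+o_p(1). \tag{14}
$$

With probability tending to one, the segment from $\theta^*$ to $\theta^*+dx$ lies in $B$. By Lemma 1, $\ell_i(\theta)-Q_i^\top\theta$ then changes along it by at most $\kappa\omega_id\|x\|_1$. Given the data, the increment of $\hat f$ in (5) is therefore unbiased for that of $f$, with variance at most

$$
\sum_{0<\varphi_i<1}\frac{(\kappa\omega_id\|x\|_1)^2}{\varphi_i}\le nb^2d^2\|x\|_1^2=o_p(N^2d^4).
$$

The last step uses (13). Hence (14) also holds for $\hat f$, and it holds locally uniformly by (F1).

It follows that $\hat f$ has minimizers and that all of them are $\theta^*+o_p(d)$. They lie in $B$, so $\hat\theta$ is one of them, and (C1) holds. Furthermore, $\hat f(\theta)-\hat f(\hat\theta)\ge c'Nd^2$ on the sphere $\|\theta-\hat\theta\|=d$. Outside that sphere, convexity gives

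$$
\hat G(\theta)^\top(\theta-\hat\theta)\ge\hat f(\theta)-\hat f(\hat\theta)\ge c'Nd\|\theta-\hat\theta\|.
$$

Finally, $|S|=O_p(n)$, so $\tau\le\bar\tau=O_p(\Gamma\sqrt{L/n})=o_p(Nd)$. Thus (C2) holds with probability tending to one.

**Step 4: case (b).** On $\mathcal E$, Taylor's theorem gives $\sup_B\|r_i\|_\infty\le CH(Z_i)\rho_t^{s+1}$ for $i$ in block $t$. Apply Markov's inequality first to the sampling and then to the data. With (13), this yields

$$
\sup_B\|\hat G-\nabla f\|_\infty+\sup_B\tau
=O_p\Big(\sum_tM_t\rho_t^{s+1}+\frac{\Gamma L}n\Big)=o_p(Nd). \tag{15}
$$

By the uniform law of large numbers, $\nabla^2f\succeq c'NI$ on a fixed ball about $\theta_0$ with probability tending to one. By (F2) and Step 2, $\hat\theta_N\in B$ with probability tending to one. Hence $\|\hat G(\hat\theta)\|_\infty\le\|\hat G(\hat\theta_N)\|_\infty=o_p(Nd)$.

It follows that $\nabla f(\hat\theta)=o_p(Nd)$ and $\hat\theta-\hat\theta_N=o_p(d)$, which gives (C1). Uniformly over $\theta\in B$,

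$$
\hat G(\theta)^\top(\theta-\hat\theta)\ge c'N\|\theta-\hat\theta\|^2-o_p(Nd)\|\theta-\hat\theta\| .
$$

Together with (15), this gives (C2). ∎

### S.4 Proof of Theorem 3

Give $\mu$ the prior $\mathcal N(0,I_q)$. Because (1) holds for each fixed data set, it also holds for any random data set independent of the scheme's randomization.

Put $L_0=\log(1/a)$, which is comparable to $L$. In part (a) we may assume $n\ge L_0$, since enlarging $n$ preserves the hypothesis and $L_0\le Nd$ for large $N$. Fix $t$, take $\epsilon\le1/2$, and write

$$
M=M_{t-1},\qquad N_t=M_t-M_{t-1},\qquad r=\frac1{100k\sqrt{M+1}} .
$$

The anchors of block $t$ depend only on the first $M$ records and the randomization. Given these, $\mu_1$ is normal with variance $1/(M+1)$. The first coordinate of the full mean $\bar Z$ is normal with variance at least $1/\{4(M+1)\}$. Bounding the normal densities shows that each of the following events has probability at most $0.02$:

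- some anchor has first coordinate within $r$ of $\bar Z_1$;
- some anchor has first coordinate within $2r$ of $\mu_1$.

**Part (a), the mean problem.** Choose a smooth function $\chi$ supported in the unit ball, with Hessian norm at most $1/2$, such that $\chi(x)=c_0x_1$ for $\|x\|\le1/2$. Here $0<c_0\le1/2$ depends only on $q$.

Let $J$ contain each record of block $t$ independently with probability $p=L_0/(8n)$. Draw an independent uniform sign $\sigma$. For $i\in J$, replace $\ell_i$ by

$$
\ell_i(\theta)-\sigma r^2\chi\{(\theta-\bar Z)/r\}.
$$

These losses are strictly convex, and the modified full-data minimizer is

$$
\bar Z+\sigma c_0r(|J|/N)\,\mathbf e_1 . \tag{16}
$$

Run the scheme on the original and the modified data with the same randomization. With probability at least $0.8$, the original run returns an estimate, retains at most $n$ records, and has no anchor of block $t$ within distance $r$ of $\bar Z$.

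Condition on such a run. The two runs coincide if $J$ contains no retained record, which has probability at least $(1-p)^n\ge a^{1/4}$. Suppose that $N_t\ge8n$. Given that $J$ avoids the retained records, $|J|$ is binomial with mean at least $pN_t/2\ge1$. By (F3), it is at least $pN_t/4$ with probability at least $1/2$.

If also $c_0rpN_t/(4N)>d$, the two points in (16) are then more than $2d$ apart, so the estimate is wrong for at least one sign. The guarantee would give $a\ge0.8\,a^{1/4}/4$, which is false for $a\le0.1$. Therefore

$$
N_t\le\max\Big\{8n,\ \frac{32Ndn}{c_0rL_0}\Big\},
$$

and (7) follows.

**Part (a), the median problem.** We work with first coordinates and condition on all the others. If $d>r/4$, then (7) follows from $N_t\le N$. Otherwise suppose, for a contradiction, that

$$
N_tr\ge C_1\{Nd\sqrt{n/L_0}+n\}, \tag{17}
$$

where $C_1$ is a large constant.

Let $J$ be the set of records in block $t$ with $r<|Z_i-\mu|<2r$, and put $\sigma_i=\mathrm{sign}(Z_i-\mu)$ for $i\in J$. Let $\mathcal F$ contain $\mu$, the randomization, the set $J$, and all information about the data except these signs. Given $\mathcal F$, the signs are independent and uniform.

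Let $E_0\in\mathcal F$ be the event that the following three statements hold:

- no anchor of block $t$ lies in $[\mu-2r,\mu+2r]$;
- $|J|\ge N_tr/4$;
- every interval of length $2d$ inside $(\mu-r,\mu+r)$ contains at most $4Nd$ records.

The last two statements hold with probability tending to one. For the second, use (17) and $P(r<|Z-\mu|<2r)\ge r/2$. For the third, apply a binomial Chernoff bound on a grid of mesh $2d$ and use (6). On $E_0$, the observed scores do not depend on the signs. The scheme thus learns a sign only by retaining its record.

Let $E$ be the event that $E_0$ holds, an estimate with $|\hat\theta-\mu|\le r/2$ is returned, at most $n$ records are retained, and the revealed signs have sum at most $5\sqrt n$ in absolute value.

Choose $\epsilon$ so small that the sample median is within $r/4$ of $\mu$ with probability at least $0.98$. The guarantee then controls $|\hat\theta-\mu|$. On $E_0$, the sum of the revealed signs, stopped after $n$ retentions, is a martingale with second moment at most $n$. For large $N$ we obtain

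$$
P(E)\ge0.9-0.1-0.02-0.02-0.04-o(1)\ge0.7 .
$$

Let $P_+$ and $P_-$ be the laws obtained by giving the signs independent distributions with mean $+p$ and $-p$, where $p=\sqrt{L_0/n}/100$. On $E$, the likelihood ratio of $\mathcal F$ and the observed history, under either law relative to $P$, is at least

$$
\exp(-5p\sqrt n-np^2)\ge a^{1/25}. \tag{18}
$$

The unrevealed signs remain independent given this information.

Put $W=\sum_{i=1}^N\mathrm{sign}(Z_i-\hat\theta)$. If a median lies within $d$ of $\hat\theta$, then $|W|$ is at most twice the number of records in $[\hat\theta-d,\hat\theta+d]$. On $E$, a correct estimate therefore requires $|W|\le8Nd$.

On $E$ we can also write $W$ as $W_0$ plus the sum of the unrevealed signs, where $W_0$ is determined by $\mathcal F$ and the history. By (17), at least $|J|/2$ signs are unrevealed. Consider the law $P_\pm$ whose bias agrees with the sign of $W_0$, taking $P_+$ if $W_0=0$. By (F3), with conditional probability at least $1/2$,

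$$
|W|\ge p|J|/2-2\ge C_1Nd/800-2>8Nd .
$$

Adding the error probabilities under $P_+$ and $P_-$ and using (18) gives $2a\ge0.7\,a^{1/25}/2$. This is false for $a\le0.1$. Hence (17) fails, which proves (7).

**Part (b).** Suppose that $1\le n\le c'\min(N,d^{-2})$, with $c'$ small. Choose $i$ uniformly from $\{1,\dots,10n\}$ and $v$ uniformly from $\{\pm\mathbf e_1\}$. Add to $\ell_i$ the convex function

$$
3Nd\,\{v^\top(\theta-\bar Z)+3d\}_+ .
$$

The modified minimizer is $\bar Z-3dv$.

The anchor $x$ used for record $i$ depends on fewer than $10n\le N/2$ records. The normal density bound above gives $P(|x_1-\bar Z_1|\le3d)\le0.1$. Hence, with probability at least $0.9-0.1-0.1-0.1=0.6$, the original run returns an estimate within $d$ of $\bar Z$, does not retain record $i$, and has $|x_1-\bar Z_1|>3d$.

For one of the two choices of $v$, the added function vanishes near $x$. The run is then unchanged and its estimate is wrong. This gives $a\ge0.3$, a contradiction. ∎

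### S.5 Proof of Theorem 4

From (6) and (9), $n_T=O(\sqrt N L)$ and $L=O(\log N)$. Hence $n_T=o(N)$, $n_T=o(A)$ and $n_T/L\to\infty$. Each ratio $M_t^*/M_{t-1}^*$ with $t\ge2$ is the square root of the preceding one, and the product of all $T$ ratios is $N/n_T$. All these ratios therefore tend to infinity.

**Part (a).** Let $K\to\infty$ with $K\le\log N$ and $3K^3n_T\le m_N$. Set

$$
M_t=\lceil M_t^*\rceil,\qquad \rho_t=KM_{t-1}^{-1/2},\qquad n=K^3n_T .
$$

Since $(s+1)c>1$, we have $\max_t\rho_t^{s+1}=o(N^{-1/2})$. Also $\min_t\rho_t\asymp KA/N=Kd(n_T/L)^\gamma$. The plan is therefore admissible, and $\sum_tM_t\rho_t^{s+1}=o(Nd)$.

By (8), $\Gamma=O(KA)$, so

$$
\Gamma(L/n)^\gamma=O(K^{1-3\gamma}Nd)=o(Nd).
$$

Apply Theorem 2(a) when $\gamma=1/2$ and Theorem 2(b) when $\gamma=1$. With probability tending to one, at most $M_0+2n\le m_N$ records are retained. If $T=1$ and $\gamma=1/2$, no centre is updated and no interpolation is used, so $s=0$ and Assumption 1 suffice.

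**Part (b).** Suppose that a scheme solves the problem with $n=\delta n_T$ records. For large $N$, the expression in braces in (7) is at most $3\delta^\gamma A$. Choose $\delta\le\epsilon/2$ with $3C\delta^\gamma\le\epsilon/2$.

We show by induction that $M_t+1\le\epsilon M_t^*$. This holds for $t=0$, because $M_0\le n$. If it holds for $t-1$, then (7) applies and gives

$$
M_t+1\le\epsilon M_{t-1}^*+3C\delta^\gamma A\sqrt{M_{t-1}^*}
\le\epsilon M_{t-1}^*+\tfrac12\epsilon M_t^*\le\epsilon M_t^* .
$$

At $t=T$ this contradicts $M_T=M_T^*=N$. ∎

### S.6 Proof of Theorem 5

**Part (a).** Let $K\to\infty$ with $K\le\log N$ and $K^9+2K^3\le m_N$. Starting from $M_T=N$, define the cut points backwards by

$$
M_{t-1}=\Big\lceil\max\Big\{M_t^{2/3},\ \frac{M_t^{3/2}}{4\sqrt N}\Big\}\Big\rceil .
$$

Stop at the first value not exceeding $K^9$, and label it $M_0$. Then $M_0\ge K^6$ and $2M_{t-1}\le M_t\le M_{t-1}^{3/2}$.

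While the second term in the maximum is the larger, $N/M_{t-1}\ge2(N/M_t)^{3/2}$. Afterwards, $M_{t-1}=\lceil M_t^{2/3}\rceil$. Each phase has $O(\log\log N)$ steps.

Take $s=1$, $s_0=0$, $n=K^3$, and

$$
\rho_t=Kj_tM_{t-1}^{-1/2},\qquad j_t=\min(t,T+1-t).
$$

Using $M_{t-1}\ge2^{t-1}K^6$ and $j_{t+1}\ge j_t/2$, we obtain

$$
\rho_t\le CK^{-2},\qquad
\sum_t\frac1{M_{t-1}\rho_t^2}\le\frac4{K^2},\qquad
\frac{\rho_t^2}{\rho_{t+1}}\le2KtM_{t-1}^{-1/4}\le CK^{-1/2}.
$$

Also $\rho_t\ge K/\sqrt N$, so the plan is admissible. Next,

$$
M_t/\sqrt{M_{t-1}}\le2(NM_t)^{1/4}\le2\sqrt N\,2^{(t-T)/4}.
$$

Hence $\Gamma\le CK\sqrt N$ and $\Gamma\sqrt{L/n}=o(Nd)$. Theorems 1 and 2(a) apply. With probability tending to one, at most $K^9+2K^3$ records are retained.

**Part (b).** Put $D=C'\log N$ for a large constant $C'$. As long as $M_{t-1}\le\epsilon N$, inequality (7) gives $M_t+1\le D\sqrt{N(M_{t-1}+1)}$. Since $M_0+1\le D^2$, induction yields

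$$
M_t+1\le D^2N^{1-2^{-t}} .
$$

At the first $t$ with $M_t>\epsilon N$, we therefore have $2^t\ge\log N/\log(D^2/\epsilon)$. This proves the claim. ∎
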